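# How much can Hamiltonian Monte Carlo gain from the other roots of an implicit integrator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step Riemannian manifold Hamiltonian Monte Carlo (RMHMC) proposes a move by solving an implicit equation that may have several roots. A reversibility check makes the method unbiased whichever root is returned. We study how much the choice of roots can lower the asymptotic variance, for smooth coefficients on the torus and small time steps $\Delta t$. For the implicit midpoint rule, no reversible choice, deterministic or random, improves on the overdamped Langevin value by more than a relative $O(\Delta t^2)$. The generalized Störmer–Verlet scheme behaves differently: for a generic diffusion coefficient, it has roots which jump a fixed distance with bounded energy as $\Delta t\to0$. For moves of bounded length, generic coefficients and generic observables, the best possible gain is of order $1$, $1/|\ln\Delta t|$ and $\Delta t$ in dimensions 1, 2 and 3, and is $O(\Delta t^2)$ in higher dimension. In dimension one, the optimal limit corresponds to a diffusion in which the two ends of each jump are glued together. A natural multiple-root version of RMHMC attains this limit, so it is unbiased but not consistent with the Langevin dynamics. Finally, specially designed coefficients realize optimal transport maps as roots, and reduce the variance of some observables by a factor $O(\Delta t^2)$.

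## 1 Introduction

A position-dependent diffusion coefficient $D$ is a common tool for sampling a probability measure $\pi\propto \mathrm e^{-V}\mathrm dq$. The RMHMC algorithm [6] introduces it through the Hamiltonian
$$
H(q,p)=U(q)+\tfrac12p^{\mathsf T}D(q)p,\qquad U=V-\tfrac12\ln\det D .
$$
The measure $\mu\propto\mathrm e^{-H}\mathrm dq\,\mathrm dp$ has marginal $\pi$. Since $H$ is not separable, the usual integrators are implicit. The two standard ones are the generalized Störmer–Verlet scheme (GSV) and the implicit midpoint rule (IMR).

Lelièvre, Santet and Stoltz [13] proved that a reversibility check makes both schemes unbiased, for every time step and for a very general class of solvers. They also showed that, if the solver stays close to the exact flow and rarely fails the check, the one-step algorithm has weak order one in $h=\Delta t^2/2$ for the dynamics
$$
\mathrm dq_t=(-D\nabla V+\operatorname{div}D)(q_t)\,\mathrm dt+\sqrt{2D(q_t)}\,\mathrm dW_t. \tag{1}
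$$

Their framework leaves the solver free. They observe that the equations have several roots, and suggest in [13, Remark 1] an extension to algorithms that use many of them. Such algorithms were introduced for submanifolds in [14], with nonlocal moves as a main motivation. This raises the question of how far RMHMC can be improved by choosing its roots better.

One might expect the extra roots to escape to infinity as $\Delta t\to0$, and so to be rejected. For GSV this can fail, because only the *intermediate* momentum has to diverge, and the Metropolis ratio does not see it. Some pairs of distant positions remain connected at bounded energy. We call these pairs *shortcuts*.

**Main results.** We work on the torus $\mathbb T^m$, with smooth $V$ and $D$ and full resampling of the momenta. We compare the Green–Kubo integral $G_{\Delta t}$ of a reversible sampler, which determines its asymptotic variance, with the value $G$ for (1).

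- For IMR, every sampler satisfies $G_{\Delta t}\ge G-C\Delta t^2$ (Theorem 3).
- For GSV, consider moves of bounded length, and assume that the shortcuts are nondegenerate and that their endpoints form a set of codimension $\nu\geq1$. Every sampler then satisfies $G_{\Delta t}\ge G-C\varepsilon_\nu$ (Theorem 3), where
$$
\varepsilon_1=1,\qquad \varepsilon_2=\frac1{|\ln\Delta t|},\qquad \varepsilon_3=\Delta t,\qquad \varepsilon_\nu=\Delta t^2\quad(\nu\ge4). \tag{2}
$$
For generic $D$ and a suitable length bound, shortcuts exist and $\nu=m$. Every $\nu\in\{1,\dots,m\}$ occurs for some $D$ (Proposition 2).
- For $\nu\le3$ and generic observables, these bounds are attained up to constants. This is done both by a multiple-root algorithm and by the algorithm of [13] with a suitable solver (Theorem 4). Unbiasedness therefore extends to multiple roots, but consistency with (1) fails when $\nu=1$, which can happen in any dimension.
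- For $m=1$, under the same assumptions, we compute the optimal limit exactly (Theorem 5). In an example, it removes an exponential dependence on a barrier height (Corollary 6).
- No positive lower bound on $G_{\Delta t}$ holds for all $D$: for special coefficients and observables, $G_{\Delta t}=O(\Delta t^2)$ (Proposition 7).

These results count iterations, not the cost of finding roots, and their constants depend on the dimension. They do not contradict [13], whose consistency hypotheses exclude the solvers built here. We do not claim that Newton's method finds shortcuts from the usual predictors.

Let us discuss earlier work. Reversibility checks come from [19, 12] and were developed independently for barrier HMC in [16]. Failures of the GSV equations were observed in [1], and GSV and IMR were compared numerically in [3]. Time step errors in Green–Kubo formulas for Metropolized schemes are studied in [5]. Spurious fixed points and period-two orbits of integrators are classical [9, 8]; for the methods in [8] and locally Lipschitz vector fields, they disappear or become unbounded as $\Delta t\to0$. Wormhole HMC [11] deliberately builds connections between known modes, whereas our shortcuts are already roots of the unmodified scheme.

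Our tools are discrete Lagrangians [15], a rescaling at zero time step in the spirit of [17], and the variational formula for the variance [10]. The rates (2) are capacity effects, familiar from small holes and handles in spectral theory [18, 4]. To our knowledge, the shortcuts of GSV and the resulting bounds over all solvers are new.

**Outline of the work.** Section 2 describes the roots, the samplers and the shortcuts. Section 3 states the lower bounds and their optimality. Section 4 gives two examples of large gains. The longer proofs are gathered in Section 5.

## 2 Roots, samplers and shortcuts

Throughout, $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, the functions $V$ and $D$ are $C^\infty$, and $D$ is symmetric positive definite. The time step is assumed small enough. The positive constants $c,C$ may depend on the fixed data, but not on $\Delta t$, on the sampler, or on an arbitrary function $g\in L^2(\pi)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\pi)$.

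### 2.1 A parametrization of all the roots

The schemes are solved for positions lifted to $\mathbb R^m$. A root of GSV from $(q,p)$ to $(q',p')$ is a solution of
$$
\tilde p=p-\tfrac{\Delta t}2\nabla_qH(q,\tilde p),\qquad q'=q+\tfrac{\Delta t}2\big(D(q)+D(q')\big)\tilde p,\qquad p'=\tilde p-\tfrac{\Delta t}2\nabla_qH(q',\tilde p).
$$
With $\hat q=(q+q')/2$ and $\hat p=(p+p')/2$, a root of IMR is a solution of
$$
q'=q+\Delta t\,D(\hat q)\hat p,\qquad p'=p-\Delta t\,\nabla_qH(\hat q,\hat p).
$$

Let $\mathcal Z$ be the space of pairs $z=(q,q')\in\mathbb R^m\times\mathbb R^m$, modulo simultaneous integer translations. Write $\bar z=(q',q)$ and $v=q'-q$, and call $\ell=|v|$ the *length* of $z$. Define $\Lambda_{\Delta t}=\Lambda_0-\Delta t^2W$, where
$$
\begin{aligned}
\text{GSV:}&\quad\Lambda_0=v^{\mathsf T}\big(D(q)+D(q')\big)^{-1}v, &W&=\tfrac12\big(U(q)+U(q')\big),\\
\text{IMR:}&\quad\Lambda_0=\tfrac12v^{\mathsf T}D(\hat q)^{-1}v, &W&=U(\hat q).
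\end{aligned}
$$

**Lemma 1.** *For both schemes, the roots are in bijection with $\mathcal Z$. The root $z$ starts at $x(z)=(q,p(z))$ and ends at $(q',-p(\bar z))$, where*
$$
\Delta t\,\big(p(z),p(\bar z)\big)=-\nabla\Lambda_{\Delta t}(z). \tag{3}
$$
*The Jacobian of the scheme with respect to its unknowns is invertible if and only if $\partial_q\partial_{q'}\Lambda_{\Delta t}(z)$ is.*

*Proof.* For GSV, set $w=(D(q)+D(q'))^{-1}v$. The second equation says that $\tilde p=2w/\Delta t$. Moreover,
$$
\partial_q\Lambda_0=-2w-w^{\mathsf T}\nabla D(q)w,\qquad \partial_{q'}\Lambda_0=2w-w^{\mathsf T}\nabla D(q')w. \tag{4}
$$
The other two equations thus read $\Delta t\,p=-\partial_q\Lambda_{\Delta t}$ and $\Delta t\,p'=\partial_{q'}\Lambda_{\Delta t}$. For IMR, the same identities follow by inserting $\hat p=D(\hat q)^{-1}v/\Delta t$ in $p,p'=\hat p\pm\frac{\Delta t}2\nabla_qH(\hat q,\hat p)$. Since $\Lambda_{\Delta t}(\bar z)=\Lambda_{\Delta t}(z)$, this gives (3). The same elimination in the linearized equations proves the last claim. ∎

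The *energy* of a root is $E(z)=\max\{H(x(z)),H(x(\bar z))\}$.

### 2.2 Samplers and Green–Kubo integrals

**Definition 1.** A *sampler* is a measurable function $a:\mathcal Z\to[0,1]$ such that
$$
\sum_{z:\,x(z)=x}a(z)\le1\quad\text{for almost every }x,\qquad \mathrm e^{-H(x(z))}a(z)=\mathrm e^{-H(x(\bar z))}a(\bar z).
$$
From $q$, the associated Markov chain draws $p\sim\mathcal N(0,D(q)^{-1})$. It follows each root $z$ starting at $(q,p)$ with probability $a(z)$, and otherwise stays at $q$. The sampler has *range* $\rho$ if $a=0$ for $\ell>\rho$.

We call [13, Algorithm 2] *checked HMC*. It is a sampler for every solver. Indeed, $a(z)=\min\{1,\mathrm e^{H(x(z))-H(x(\bar z))}\}$ if the solver returns $z$ from $x(z)$ and $\bar z$ from $x(\bar z)$, and $a(z)=0$ otherwise. Definition 1 also covers randomized selections and other acceptance rules.

Write $\mathrm e^{-H(x(z))}a(z)=\theta(z)\mathrm e^{-E(z)}$. Then $0\le\theta\le1$ and $\theta(\bar z)=\theta(z)$. By Sard's theorem and the area formula for $z\mapsto x(z)$, the stationary probability of following a root in $\mathrm dz$ is $\theta(z)j(z)\,\mathrm dz$, where
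$$
j(z)=\Big(\int\mathrm e^{-H}\Big)^{-1}\Delta t^{-m}\,\big|\det\partial_q\partial_{q'}\Lambda_{\Delta t}(z)\big|\,\mathrm e^{-E(z)} .
$$
This density is invariant under $z\mapsto\bar z$, so the transition operator $P$ is $\pi$-reversible. With $\delta g(z)=g(q')-g(q)$, its rescaled Dirichlet form is
$$
\mathcal E_{\Delta t}(g)=\frac{\langle g,(I-P)g\rangle}h=\frac1{\Delta t^2}\int_{\mathcal Z}|\delta g|^2\,\theta j\,\mathrm dz. \tag{5}
$$

The dynamics (1) has generator $\mathcal L=\mathrm e^V\operatorname{div}(\mathrm e^{-V}D\nabla\,\cdot\,)$ and Dirichlet form $\mathcal E(g)=\int\nabla g^{\mathsf T}D\nabla g\,\mathrm d\pi$. Fix $\lambda\ge0$ and a smooth observable $f$ with $\pi(f)=0$. Let $u$ be the smooth solution of $(\lambda-\mathcal L)u=f$ with $\pi(u)=0$. We compare
$$
G=\langle f,u\rangle=\int_0^\infty\mathrm e^{-\lambda t}\langle f,\mathrm e^{t\mathcal L}f\rangle\,\mathrm dt
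$$
with
$$
G_{\Delta t}=\sup_{g\in L^2(\pi)}Q(g),\qquad Q(g)=2\langle f,g\rangle-\lambda\|g\|^2-\mathcal E_{\Delta t}(g). \tag{6}
$$
The supremum may be restricted to $\pi(g)=0$. The spectral theorem gives two interpretations of $G_{\Delta t}$.

- For $\lambda=0$, the asymptotic variance of ergodic averages of $f$ is $2G_{\Delta t}/h-\|f\|^2$.
- For $\lambda>0$, we have $G_{\Delta t}=h\sum_{n\ge0}(1+\lambda h)^{-n-1}\langle f,P^nf\rangle$. By dominated convergence, $G_{\Delta t}\to G$ is therefore necessary for the stationary autocorrelation to converge to that of (1).

### 2.3 Shortcuts

By (3), a family of roots with bounded length and energy can accumulate, as $\Delta t\to0$, only at critical points of $\Lambda_0$. The diagonal $q'=q$ is critical and carries the usual roots.

**Definition 2.** A *shortcut* is a critical point of $\Lambda_0$ with positive length.

IMR has no shortcut, since $\partial_{q'}\Lambda_0-\partial_q\Lambda_0=2D(\hat q)^{-1}v$. For GSV, (4) shows that the two ends of a shortcut are distinct on the torus. It also gives $2|w|\le C|w|^2$, so lengths of shortcuts are bounded away from zero.

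**Remark 1.** The double-well experiment of [13], which is set on $\mathbb R$, uses $D(q)=(1.5+\cos\pi q)^2/4$. By (4), the pair $(-s,s)$ is a shortcut when $sD'(s)=2D(s)$, that is, when $-\pi s\sin\pi s=1.5+\cos\pi s$. This equation has a solution in $(1,1.1)$. The two ends lie on opposite sides of the barrier.

**Assumption 1.** The scheme is GSV, and $\rho>0$ is fixed. The set $M$ of shortcuts of length at most $\rho$ is a finite disjoint union of compact connected submanifolds of $\{\ell<\rho\}$, without boundary. At each $z\in M$, the kernel of $\nabla^2\Lambda_0(z)$ is $T_zM$, and $\partial_q\partial_{q'}\Lambda_0(z)$ is invertible.

The last condition excludes nonzero tangent vectors of the form $(0,\eta)$ or $(\eta,0)$. Both projections of $M$ are therefore immersions. They have the same image $K\subset\mathbb T^m$, the set of ends. We define
$$
\nu=m-\dim M,
$$
using the largest dimension of a component, with $\nu=\infty$ if $M$ is empty.

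**Proposition 2.** *Consider GSV.*

1. *If $m=1$, every nonconstant $D$ has shortcuts of arbitrarily large length.*
2. *For every $m$, there is an open dense set of $D$, in the $C^\infty$ topology, for which Assumption 1 holds for some $\rho$ with $M$ finite and nonempty. For these, $\nu=m$.*
3. *Every $\nu\in\{1,\dots,m\}$ occurs for some $D$ and $\rho$.*

The proof is in Section 5.1.

## 3 Optimal bounds over all solvers

### 3.1 Lower bounds

**Theorem 3.** *Fix $V,D,f,\lambda$. There is a constant $C$ such that the following hold for all small enough $\Delta t$, uniformly over samplers.*

1. *Every IMR sampler satisfies $G_{\Delta t}\ge G-C\Delta t^2$.*
2. *Under Assumption 1 with $\nu\ge1$, every GSV sampler of range $\rho$ satisfies $G_{\Delta t}\ge G-C\varepsilon_\nu$, with $\varepsilon_\nu$ given by (2).*

The proof is in Section 5.3. For comparison, checked HMC restricted to the usual root satisfies $|G_{\Delta t}-G|\le C\Delta t^2$ for both schemes; see Section 5.5.

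### 3.2 Samplers which attain the bounds

The following algorithm applies the uniform selection rule of [14] to GSV. Let $n(x)$ be the number of roots starting at $x$ with $\ell\le\rho$ and $E<1/\Delta t$. The energy cutoff only discards moves of exponentially small stationary probability.

**Algorithm 1 (all-roots sampler).** From the position $q$:

1. Draw $p\sim\mathcal N(0,D(q)^{-1})$ and set $x=(q,p)$. If $n(x)=0$, stay at $q$.
2. Otherwise choose one of these $n(x)$ roots uniformly. Call it $z=(q,q')$, and set $y=x(\bar z)$.
3. Move to $q'$ with probability $\min\{1,\frac{n(x)}{n(y)}\mathrm e^{H(x)-H(y)}\}$, and otherwise stay at $q$.

This is a sampler of range $\rho$. We show below that $n$ is bounded under Assumption 1.

**Theorem 4.** *Suppose that Assumption 1 holds.*

1. *Let $\nu\in\{1,2,3\}$, and suppose that $\delta u\ne0$ at some point of a component of $M$ of largest dimension. Then Algorithm 1 satisfies, for small $\Delta t$,*
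$$
G-C\varepsilon_\nu\le G_{\Delta t}\le G-c\,\varepsilon_\nu .
$$
*The same holds for checked HMC with a suitable solver of range $\rho$, which is a numerical solver in the sense of [13, Definition 3].*
2. *If $\nu\ge4$, Algorithm 1 satisfies $|G_{\Delta t}-G|\le C\Delta t^2$.*

The proof is in Section 5.5. The condition on $u$ excludes only a proper closed subspace of observables. Indeed, one can choose a centered $u$ separating the ends of a shortcut and set $f=(\lambda-\mathcal L)u$.

For $\nu=1$, both algorithms sample $\pi$ exactly but have the wrong dynamics in the limit. For $\nu=2,3$, the Green–Kubo integrals converge, but more slowly than the rate $O(h)$ associated with weak order one.

### 3.3 The optimal limit in dimension one

For $m=1$, define
$$
G_\star=\sup\big\{2\langle f,g\rangle-\lambda\|g\|^2-\mathcal E(g)\ :\ g\in H^1(\mathbb T),\ \ \delta g=0\text{ on }M\big\}.
$$
This is the Green–Kubo integral of the diffusion on the metric graph obtained by gluing the two ends of each shortcut.

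**Theorem 5.** *Let $m=1$, and suppose that Assumption 1 holds with $M$ finite and nonempty. As $\Delta t\to0$, the infimum of $G_{\Delta t}$ over all GSV samplers of range $\rho$ converges to $G_\star$. For Algorithm 1, $G_{\Delta t}\to G_\star$.*

The proof is in Section 5.6.

## 4 Two examples of large gains

In this section $\lambda=0$.

### 4.1 Removing a barrier

**Corollary 6.** *Let $D$ and $\rho$ be as in Theorem 5. There exist potentials $V_\beta=\beta V_1$ and an observable $f$, independent of $\beta\ge0$, such that $G\ge c\,\mathrm e^{\beta}$ and $G_\star\le C$, with constants independent of $\beta$.*

Thus, letting $\Delta t\to0$ at fixed $\beta$, every IMR sampler has an exponentially large rescaled variance, while that of Algorithm 1 stays bounded.

*Proof.* Take disjoint closed arcs $I,I'$ around the two ends of a shortcut. Let $V_1\ge0$ be smooth, vanish on $I\cup I'$, and be at least $1$ on a subarc of each complementary arc. The normalizing constant of $\pi$ is bounded above and below uniformly in $\beta$. Let $f=\gamma-\gamma'$, where $\gamma,\gamma'$ are smooth probability densities supported in $I,I'$. Then $\pi(f)=0$.

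Choose $g$ equal to $1$ on $I$ and $0$ on $I'$, varying only on the two subarcs. This gives $G\ge\langle f,g\rangle^2/\mathcal E(g)\ge c\,\mathrm e^\beta$. On the other hand, if $g$ takes the same value at both ends of the shortcut, then $|\langle f,g\rangle|\le C\|g'\|_{L^2(I\cup I')}\le C\mathcal E(g)^{1/2}$. Hence $G_\star\le C$. ∎

### 4.2 Optimal transport maps as roots

Shortcuts can even have ends filling an open set. Let $\phi$ be smooth and uniformly convex near a closed ball $A\subset\mathbb R^m$. Then $T=\nabla\phi$ is an optimal transport map for the quadratic cost [2]. Assume that $A$ and $T(A)$ project injectively onto disjoint subsets of the torus.

**Proposition 7.** *There is a scalar coefficient $D=d\,I_m$ for which GSV has a shortcut from $q$ to $T(q)$, modulo $\mathbb Z^m$, for every $q\in A$. Moreover, for every $V$, there are solvers and a ball $A'\subset A$ with the following property. If*
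$$
f\,\mathrm d\pi=\gamma\,\mathrm dq-T_\#(\gamma\,\mathrm dq),\qquad 0\ne\gamma\in C_c^\infty(A'),
$$
*then the asymptotic variance of $f$ under checked HMC stays bounded as $\Delta t\to0$. Under every IMR sampler, it is at least $c\,\Delta t^{-2}$.*

The proof is in Section 5.7.

## 5 Proofs of the technical results

### 5.1 Proof of Proposition 2

**Existence.** Let $b=(D^{-1})_{11}$. Suppose that, for some bounded open set $O\subset\mathbb R^m$, the maximum of $b$ on $\overline O$ is not attained on $\partial O$. Such a set exists for every nonconstant $D$ when $m=1$. In any dimension, it exists if $b$ has a nondegenerate local maximum, which is an open dense condition on $D$.

By convexity of matrix inversion,
$$
F(q,q'):=\big[(D(q)+D(q'))^{-1}\big]_{11}\le\tfrac14\big(b(q)+b(q')\big),
$$
with equality for $q=q'$. So the maximum of $F$ on $\overline O\times\overline O$ is not attained on the boundary. As the integer $k$ tends to infinity,
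$$
k^{-2}\Lambda_0(q,q'+ke_1)\to F(q,q')
$$
uniformly on this set. For every large $k$, the function $\Lambda_0$ therefore has an interior local maximum of length $k+O(1)$. This proves item 1. For fixed $k$, such a maximum persists under small perturbations of $D$.

**Nondegeneracy.** Fix $\rho$. Shortcuts of length at most $\rho$ lie in a compact subset of $\{\ell>0\}$, locally uniformly in $D$. Hence Assumption 1 with $M$ finite is an open condition. We show that it is also dense.

At a shortcut, the ends are distinct on the torus and $w\ne0$. We can thus perturb $\nabla D$ independently at the two ends without changing the values of $D$ there. By (4), this changes $\nabla\Lambda_0$ in any direction of $\mathbb R^{2m}$. By compactness, a finite-dimensional family of perturbations does so near all the shortcuts. Apply the parametric transversality theorem on $\{0<\ell<\rho\}$ and on $\{\ell=\rho\}$. It gives arbitrarily small perturbations for which all shortcuts of length at most $\rho$ are nondegenerate critical points, and none has length $\rho$.

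It remains to treat the mixed Hessian. Let $B$ and $B'$ have $k$-th rows $(\partial_kD(q)w)^{\mathsf T}$ and $(\partial_kD(q')w)^{\mathsf T}$. Differentiating (4) gives
$$
\partial_q\partial_{q'}\Lambda_0=-2(I+B)\big(D(q)+D(q')\big)^{-1}(I-B')^{\mathsf T}. \tag{7}
$$
At a shortcut, $Bw=-2w$ and $B'w=2w$.

Let $\Pi$ be the orthogonal projector onto $w^\perp$. Keeping $D(q)$ fixed, add $t\,(\Pi e_kw^{\mathsf T}+we_k^{\mathsf T}\Pi)/|w|^2$ to $\partial_kD(q)$ for each $k$. The pair remains a shortcut, and $B$ becomes $B+t\Pi$. The polynomial $\det(I+B+t\Pi)$ has leading term $-t^{m-1}$, so it is nonzero for small $t\ne0$. The same argument applies at $q'$. Treating the finitely many shortcuts in turn proves density. Together with the persistence above, this proves item 2.

**Other codimensions.** Take $D=\operatorname{diag}(D_\nu(q_1,\dots,q_\nu),I_{m-\nu})$, where $D_\nu$ is given by item 2 on $\mathbb T^\nu$. Then $\Lambda_0$ is the corresponding function for $D_\nu$, plus $\frac12\sum_{k>\nu}v_k^2$. Assumption 1 holds, and $M$ is a finite union of tori of dimension $m-\nu$. ∎

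### 5.2 Estimates on the roots

Fix a small $r_0>0$, smaller than $\rho$ and than the length of every shortcut. We split the roots of energy below $1/\Delta t$ into
$$
\mathcal P=\{\ell\le r_0,\ E<1/\Delta t\},\qquad \mathcal S=\{r_0<\ell\le\rho,\ E<1/\Delta t\}.
$$
For IMR, we take $\rho=\infty$. The *principal sampler* is defined by $\theta=\mathbf 1_{\mathcal P}$. Denote its transition operator by $P_0$ and its Dirichlet form by $\mathcal E^0$. For any sampler, $\mathcal E^{\mathcal Y}$ denotes the contribution of $\mathcal Y\subset\mathcal Z$ to (5). In particular, $\mathcal E^{\mathcal P}\le\mathcal E^0$.

In terms of the Fourier coefficients of $g$, set
$$
N(g)=\sum_{k\in\mathbb Z^m}\min\{|k|^2,\Delta t^{-2}\}\,|\widehat g_k|^2 .
$$
Then $\|g\|^2\le CN(g)$ when $\pi(g)=0$. Plancherel's identity also gives
$$
\int_{\mathbb T^m}|g(q+v)-g(q)|^2\,\mathrm dq\le C(\Delta t^2+|v|^2)N(g). \tag{8}
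$$

**Lemma 8.** *For both schemes, there is $c_0>0$ such that:*

1. *The map $z\mapsto x(z)$ is an injective local diffeomorphism on $\{\ell\le r_0\}$. On this set, $j\le C\Delta t^{-m}\mathrm e^{-c\ell^2/\Delta t^2}$. If $\ell\le c_0\Delta t$, then $|p(z)|\le1$ and $j\ge c\Delta t^{-m}$.*
2. *We have $\mathcal E^0(g)\le CN(g)$. If $\theta$ is bounded below by a positive constant on $\{\ell\le c_0\Delta t\}$, then $\mathcal E^{\mathcal P}(g)\ge cN(g)$.*
3. *For every smooth $\varphi$, $\ \|(P_0\varphi-\varphi)/h-\mathcal L\varphi\|_\infty\le C_\varphi\Delta t^2$.*

*Proof.* We have $\Lambda_0=\frac12v^{\mathsf T}D(q)^{-1}v+O(|v|^3)$. For small $r_0$ and $\Delta t$, the derivative of $v\mapsto-\partial_q\Lambda_{\Delta t}(q,q+v)$ is thus uniformly close to $D(q)^{-1}$ on $\{|v|\le r_0\}$. This gives injectivity and
$$
c\ell-C\Delta t^2\le\Delta t\,|p(z)|\le C\ell+C\Delta t^2.
$$
Item 1 follows. The upper bound in item 2 follows from (8). The lower bound follows from Plancherel's identity and
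$$
\int_{|\eta|\le c_0}|\mathrm e^{2\pi\mathrm i\Delta t\,k\cdot\eta}-1|^2\,\mathrm d\eta\ge c\min\{\Delta t^2|k|^2,1\}.
$$

For item 3, put $\xi=\Delta t\,p$. By (3) and the implicit function theorem, the principal root defines $q'$ and $\xi'=\Delta t\,p'$ as smooth functions of $(q,\xi,\Delta t)$ near $(\xi,\Delta t)=0$. They are even in $\Delta t$. For fixed $(q,p)$ this is the usual numerical solution, whose local error is $O(\Delta t^3)$ [7].

The function
$$
\Delta t^2\big(H(q',p')-H(q,p)\big)=\tfrac12\xi'^{\mathsf T}D(q')\xi'-\tfrac12\xi^{\mathsf T}D(q)\xi+\Delta t^2\big(U(q')-U(q)\big)
$$
is smooth in $(q,\xi,\Delta t)$, and is $O(\Delta t^5)$ along each ray $\xi=\Delta t\,p$. Its Taylor polynomial of degree four in $(\xi,\Delta t)$ therefore vanishes. Hence, uniformly in $q$ and in $|p|\le\Delta t^{-1/4}$,
$$
|H(q',p')-H(q,p)|\le C\Delta t^3(1+|p|)^5 .
$$
These roots belong to $\mathcal P$. The remaining momenta have probability $O(\mathrm e^{-c/\sqrt{\Delta t}})$ and can be neglected. Since $\varphi(q')-\varphi(q)=O(\Delta t(1+|p|))$, Metropolis rejections contribute $O(\Delta t^4)$ to $P_0\varphi$.

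Taylor expansion in $(\xi,\Delta t)$ also gives
$$
\varphi(q')-\varphi(q)=\Delta t\,\varphi_1+\tfrac{\Delta t^2}2\varphi_2+\Delta t^3\varphi_3+O\big(\Delta t^4(1+|p|)^4\big),
$$
where the $\varphi_i$ are polynomials in $p$. Evenness in $\Delta t$ makes $\varphi_1$ and $\varphi_3$ odd in $p$, so they have mean zero. Comparison with the exact flow gives the Poisson bracket $\varphi_2=\{\{\varphi,H\},H\}$. For smooth $\psi(q)$, integration by parts yields
$$
\int\psi\varphi_2\,\mathrm d\mu=-\int(p^{\mathsf T}D\nabla\psi)(p^{\mathsf T}D\nabla\varphi)\,\mathrm d\mu=\langle\psi,\mathcal L\varphi\rangle .
$$
The conditional mean of $\varphi_2$ given $q$ is therefore $\mathcal L\varphi$. This proves item 3, which is a uniform version of the expansion in [13, Lemma 10]. ∎

**Lemma 9.** *For every sampler, $\int_{\{E\ge1/\Delta t\}}\theta j\le C\mathrm e^{-1/(2\Delta t)}$. For IMR, and under Assumption 1 when $M$ is empty, the set $\mathcal S$ is empty. Under Assumption 1 with $M$ nonempty,*
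$$
E(z)\ge c\,\frac{\operatorname{dist}(z,M)^2}{\Delta t^2}-C\qquad(r_0\le\ell\le\rho), \tag{9}
$$
*and*
$$
\int_{\mathcal S}\Big(1+\frac{\operatorname{dist}(z,M)^2}{\Delta t^2}\Big)j\,\mathrm dz\le C\Delta t^{\nu}. \tag{10}
$$
*In particular, both ends of each root in $\mathcal S$ lie within $C\sqrt{\Delta t}$ of $K$.*

*Proof.* By symmetry and Definition 1, the first integral is at most $2\mu(H\ge1/\Delta t)$, which gives the first bound. For IMR, $\ell\le C\Delta t(|p|+|p'|)\le C\sqrt{\Delta t}$ whenever $E<1/\Delta t$.

For GSV, (3) gives $E\ge c|\nabla\Lambda_0|^2/\Delta t^2-C$. On the compact set $\{r_0\le\ell\le\rho\}$, Assumption 1 gives $|\nabla\Lambda_0|\ge c\operatorname{dist}(z,M)$, or $|\nabla\Lambda_0|\ge c$ if $M$ is empty. This proves (9) and the claim for empty $M$. It also shows that $j\le C\Delta t^{-m}\exp(-c\operatorname{dist}(z,M)^2/\Delta t^2)$. The $s$-neighborhood of $M$ in $\{\ell\le\rho\}$ has volume at most $Cs^{m+\nu}$, and (10) follows. ∎

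We will also use that the $s$-neighborhood of $K$ has volume at most $Cs^\nu$.

### 5.3 Proof of Theorem 3

Let $Q^0$ be the functional (6) for the principal sampler, and set $r=f-\lambda u-(I-P_0)u/h$. By Lemma 8, $\|r\|_\infty\le C\Delta t^2$. Expanding the quadratic functional gives
$$
Q^0(u+g)=G+\langle r,u\rangle+2\langle r,g\rangle-\lambda\|g\|^2-\mathcal E^0(g). \tag{11}
$$
For every sampler under consideration and every bounded $\varphi$, Lemma 9 gives
$$
G_{\Delta t}\ge Q^0(\varphi)-\mathcal E^{\mathcal S}(\varphi)-C\Delta t^{-2}\mathrm e^{-1/(2\Delta t)}\|\varphi\|_\infty^2. \tag{12}
$$

Take first $\varphi=u$. If $\mathcal S$ is empty, we obtain $G_{\Delta t}\ge G-C\Delta t^2$, which covers IMR and $\nu=\infty$. Otherwise, (10) gives $\mathcal E^{\mathcal S}(u)\le C\Delta t^{\nu-2}$, which settles $\nu\ge3$. The case $\nu=1$ follows from $G_{\Delta t}\ge0$.

For $\nu=2$, write $\kappa(q)=\operatorname{dist}(q,K)$. Let $\chi$ equal $1$ for $\kappa\le\Delta t^{1/3}$, equal $0$ for $\kappa\ge\Delta t^{1/6}$, and be affine in $\ln\kappa$ in between. In the intermediate region, $|\nabla\chi|\le6/(\kappa|\ln\Delta t|)$. This region consists of $O(|\ln\Delta t|)$ dyadic shells, each contributing $O(|\ln\Delta t|^{-2})$ to $\int|\nabla\chi|^2$. Thus $g=-\chi u$ satisfies
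$$
\|g\|^2+N(g)\le C\|g\|_{H^1}^2\le C/|\ln\Delta t|.
$$
The function $u+g$ vanishes at both ends of every root in $\mathcal S$. Using $\varphi=u+g$ in (12), together with (11) and Lemma 8, gives $G_{\Delta t}\ge G-C/|\ln\Delta t|$. ∎

**Remark 2.** For scalar coefficients, the range restriction can be removed if no rate is sought. Let $m\ge2$ and $D=d\,I_m$. Suppose that $d$ has finitely many critical points, and that finitely many shortcuts have length below any given bound. Then $\liminf_{\Delta t\to0}G_{\Delta t}\ge G$, uniformly over *all* GSV samplers.

Indeed, finite sets have zero $H^1$ capacity, so $u$ can be approximated in $H^1$ by a smooth $\varphi$ vanishing near the critical points of $d$. By (3) and (4), a root of energy below $1/\Delta t$ and length $\ell\ge1$ has $|\nabla d|\le C/\ell$ at both ends. So, for $\rho$ large, $\varphi$ vanishes at both ends of all such roots longer than $\rho$. A further small change in $H^1$ makes $\varphi$ vanish near the ends of the shortcuts of length at most $\rho$. For small $\Delta t$, only $\mathcal P$ and the roots of high energy then contribute to $\mathcal E_{\Delta t}(\varphi)$. Lemmas 8 and 9 give the claim.

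### 5.4 A solver which uses a shortcut

Let $z_0$ lie on a submanifold $M_0$ of shortcuts of dimension $m-\nu$, with $\partial_q\partial_{q'}\Lambda_0(z_0)$ invertible. Let $\mathcal R$ be a small product of open balls around $z_0$, and let $\bar{\mathcal R}$ be its reversal. The two balls have disjoint closures on the torus. If they are small enough, then $q'\mapsto\partial_q\Lambda_{\Delta t}(q,q')$ is uniformly bi-Lipschitz on each slice of $\mathcal R$ and of $\bar{\mathcal R}$. In particular, $z\mapsto x(z)$ is an injective local diffeomorphism on $\mathcal R\cup\bar{\mathcal R}$.

For a large constant $E_\star$, define the symmetric open set
$$
\Omega=\{z\in\mathcal R\cup\bar{\mathcal R}\ :\ |p(z)|>2,\ \ |p(\bar z)|>2,\ \ E(z)<E_\star\}.
$$
On $\Omega$, we have $j\ge c\Delta t^{-m}$.

Since the mixed Hessian is invertible, there is $\eta_0\in\mathbb R^{2m}$ such that both $\mathbb R^m$-components of $\nabla^2\Lambda_0(z_0)\eta_0$ have norm greater than $3$. For $z=\zeta+\Delta t\,\eta$ with $\zeta\in M_0$ and $\eta$ bounded, (3) gives
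$$
(p(z),p(\bar z))=-\nabla^2\Lambda_0(\zeta)\eta+O(\Delta t).
$$
Hence, for $E_\star$ large enough,
$$
\Omega\supset\{\zeta+\Delta t\,\eta\ :\ \zeta\in M_0,\ |\zeta-z_0|<c,\ |\eta-\eta_0|<c\}. \tag{13}
$$
It follows that $|\Omega|\ge c\Delta t^{m+\nu}$. Writing $\operatorname{av}_\Omega$ for the Lebesgue average, every sampler with $\theta\ge c$ on $\Omega$ therefore satisfies
$$
\mathcal E^\Omega(g)\ge c\,\Delta t^{\nu-2}\operatorname{av}_\Omega|\delta g|^2. \tag{14}
$$

The *shortcut solver* returns the root in $\Omega$ on $x(\Omega)$, and the root in $\mathcal P$ on $x(\mathcal P)\setminus\overline{x(\Omega)}$. It fails elsewhere. These two sets are disjoint and open, and the returned root is smooth on each. By Lemma 1, this is a numerical solver in the sense of [13].

For checked HMC with this solver, $\theta=1$ on $\Omega$. Also $\theta=1$ at every $z\in\mathcal P$ with $x(z),x(\bar z)\notin\overline{x(\Omega)}$. By Lemma 8, this includes all roots with $\ell\le c_0\Delta t$.

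From now until Section 5.7, Assumption 1 holds and $M_0$ is a component of $M$ of largest dimension. Then $\Omega\subset\mathcal S$.

**Lemma 10.** *For Algorithm 1 and for the shortcut solver, $\theta\ge c$ on $\Omega\cup\{\ell\le c_0\Delta t\}$. Moreover, the nonnegative form $\mathcal E^{\rm lost}=\mathcal E^0-\mathcal E^{\mathcal P}$ satisfies*
$$
\mathcal E^{\rm lost}(\varphi)\le C_\varphi\Delta t^{\nu/2}\qquad\text{for every smooth }\varphi. \tag{15}
$$

*Proof.* Cover $M$ by finitely many boxes on which $z\mapsto x(z)$ is injective. They cover $\mathcal S$ by Lemma 9, so $n$ is bounded. For Algorithm 1, $\theta\ge1/\sup n$ on $\mathcal P\cup\mathcal S$. The lower bound for the shortcut solver was checked above.

For both samplers, Lemma 9 shows that $\theta=1$ at every $z\in\mathcal P$ whose ends are farther than $C\sqrt{\Delta t}$ from $K$. The excluded positions have volume $O(\Delta t^{\nu/2})$. Now use $|\delta\varphi|\le C\ell$ and the Gaussian bound of Lemma 8. ∎

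**Lemma 11.** *Let $\nu\in\{1,2,3\}$. For all $g$,*
$$
\operatorname{av}_\Omega|\delta g|^2\le C\Delta t^{-\nu}\|g\|^2,\qquad \operatorname{av}_\Omega|\delta g|^2\le C\varepsilon_\nu^{-1}N(g). \tag{16}
$$

*Proof.* By (9), $\Omega$ lies within $C\Delta t$ of $M_0$ and its reversal. If $\mathcal R$ is small, the ends of its roots therefore lie in the $C\Delta t$-neighborhood $K_{\Delta t}$ of two pieces of embedded submanifolds of codimension $\nu$. For fixed $q$, the corresponding slice of $\Omega$ has volume $O(\Delta t^m)$, because $p$ is bounded and $q'\mapsto\Delta t\,p$ is bi-Lipschitz. By symmetry and the lower bound on $|\Omega|$,
$$
\operatorname{av}_\Omega|\delta g|^2\le C\Delta t^{-\nu}\int_{K_{\Delta t}}|g|^2\,\mathrm dq. \tag{17}
$$
This proves the first inequality.

For the second, we may assume $\widehat g_0=0$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|k|\le1/\Delta t$. Then
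$$
\|g_1\|_{H^1}^2\le CN(g),\qquad\|g_2\|^2\le C\Delta t^2N(g). \tag{18}
$$
Since $\Delta t^{2-\nu}\le C\varepsilon_\nu^{-1}$, the first inequality handles $g_2$.

For $g_1$, flatten the two submanifolds. On each normal slice, apply the following estimate for balls in $\mathbb R^\nu$:
$$
\Delta t^{-\nu}\int_{B(0,C\Delta t)}|\psi|^2\le C\varepsilon_\nu^{-1}\|\psi\|^2_{H^1(B(0,1))}.
$$
For $\nu=1$, it follows from $H^1\subset L^\infty$. For $\nu=3$, it follows from Hölder's inequality and $H^1\subset L^6$. For $\nu=2$, use Hölder's inequality and the Sobolev bound $\|\psi\|_{L^s}^2\le Cs\|\psi\|_{H^1}^2$, with $s=|\ln\Delta t|$. Integrating over the tangential variables and using (17) and (18) completes the proof. ∎

### 5.5 Proof of Theorem 4

The lower bounds are given by Theorem 3. For the upper bounds, write a centered competitor in (6) as $u+g$, with $\pi(g)=0$. Discarding nonnegative parts of the Dirichlet form gives
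$$
Q(u+g)\le Q^0(u+g)+\mathcal E^{\rm lost}(u+g)-\mathcal E^\Omega(u+g).
$$
By Cauchy–Schwarz, (15) and $\mathcal E^{\rm lost}\le\mathcal E^0\le CN$,
$$
\mathcal E^{\rm lost}(u+g)\le C\Delta t^{\nu/2}+C\Delta t^{\nu/4}N(g)^{1/2}+\mathcal E^{\rm lost}(g).
$$
Insert this and (11). Lemmas 8 and 10 give $\mathcal E^0(g)-\mathcal E^{\rm lost}(g)=\mathcal E^{\mathcal P}(g)\ge cN(g)$. Young's inequality then yields
$$
Q(u+g)\le G+C\big(\Delta t^2+\Delta t^{\nu/2}\big)-cN(g)-\mathcal E^\Omega(u+g). \tag{19}
$$
For $\nu\ge4$, this proves item 2. If $M$ is empty, Algorithm 1 is the principal sampler. For that sampler, and for either scheme, the same argument applies without the terms $\mathcal E^{\rm lost}$ and $\mathcal E^\Omega$, and gives $|G_{\Delta t}-G|\le C\Delta t^2$.

Now let $\nu\le3$. Choose $z_0$ with $\delta u(z_0)\ne0$, and take $\mathcal R$ so small that $|\delta u|\ge\alpha>0$ on $\Omega$. By (14) and (16),
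$$
\mathcal E^\Omega(u+g)\ge c\,\Delta t^{\nu-2}\Big(\frac{\alpha^2}2-\frac{C\,N(g)}{\varepsilon_\nu}\Big).
$$
Either $N(g)\ge\alpha^2\varepsilon_\nu/(4C)$, or the right-hand side is at least $c\alpha^2\Delta t^{\nu-2}/4$. Since $\Delta t^{\nu-2}\ge\varepsilon_\nu$, in both cases the last two terms of (19) sum to at most $-c'\varepsilon_\nu$, with $c'>0$ independent of $g$. Finally, $\Delta t^2+\Delta t^{\nu/2}=o(\varepsilon_\nu)$. Taking the supremum over $g$ proves item 1. ∎

### 5.6 Proof of Theorem 5

**Lower bound.** Let $\varphi$ be smooth with $\delta\varphi=0$ on $M$. Then $|\delta\varphi(z)|\le C\operatorname{dist}(z,M)$, so (10) gives $\mathcal E^{\mathcal S}(\varphi)\le C\Delta t$. Lemma 8 gives $\mathcal E^0(\varphi)\to\mathcal E(\varphi)$. Such functions are dense in the space defining $G_\star$, because it is cut out of $H^1(\mathbb T)$ by finitely many continuous linear constraints. By (12), $\liminf G_{\Delta t}\ge G_\star$, uniformly over samplers of range $\rho$.

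**Upper bound.** For Algorithm 1, we have $\mathcal E_{\Delta t}(g)\ge cN(g)\ge c\|g\|^2$ on centered functions, so $G_{\Delta t}$ is finite. Choose centered $g=g_{\Delta t}$ with $Q(g)\ge\max\{0,G_{\Delta t}-\Delta t\}$. Then $\mathcal E_{\Delta t}(g)$ and $N(g)$ are bounded.

Split $g=g_1+g_2$ by frequency as in (18). Every sequence of time steps tending to zero has a subsequence along which $g_1$ converges to some $g_\star$, weakly in $H^1$ and uniformly. Moreover, $g_2\to0$ in $L^2$.

Build $\Omega$ around any $z_0\in M$. By (14), $\operatorname{av}_\Omega|\delta g|^2\le C\Delta t$. By (16) and (18), the same holds for $g_2$, and therefore for $g_1$. Since $\Omega$ shrinks to $\{z_0,\bar z_0\}$, we obtain $\delta g_\star(z_0)=0$. Thus $g_\star$ is admissible for $G_\star$.

For smooth $\varphi$, positivity of the bilinear form gives
$$
\mathcal E_{\Delta t}(g)\ge\mathcal E^{\mathcal P}(g)\ge2\mathcal E^{\mathcal P}(g,\varphi)-\mathcal E^{\mathcal P}(\varphi).
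$$
By Lemma 8, (15) and Cauchy–Schwarz, the right-hand side converges to $2\langle g_\star,-\mathcal L\varphi\rangle-\mathcal E(\varphi)$. Taking the supremum over $\varphi$ gives $\liminf\mathcal E_{\Delta t}(g)\ge\mathcal E(g_\star)$. Consequently,
$$
\limsup G_{\Delta t}\le2\langle f,g_\star\rangle-\lambda\|g_\star\|^2-\mathcal E(g_\star)\le G_\star
$$
along the subsequence. Since the initial sequence was arbitrary, the theorem follows. ∎

### 5.7 Proof of Proposition 7

**The coefficient.** For a large integer $k$, let $\phi_k(q)=\phi(q)+kq_1$ and $T_k=\nabla\phi_k=T+ke_1$. Define the Legendre transform near $T_k(A)$ by $\phi_k^*(T_kq)=q\cdot T_kq-\phi_k(q)$. For a constant $b$, set
$$
d(q)=|q|^2-2\phi_k(q)+b\ \text{ near }A,\qquad d(q')=|q'|^2-2\phi_k^*(q')-b\ \text{ near }T_k(A).
$$
Then
$$
d(q)+d(q')-|q'-q|^2=-2\big(\phi_k(q)+\phi_k^*(q')-q\cdot q'\big). \tag{20}
$$
The right-hand side and its gradient vanish on the graph of $T_k$.

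Choose $b$ so that $d=k^2/2$ at the center of $A$. Since $\nabla d=O(k)$ on $A$, we have $d=k^2/2+O(k)$ there. By (20), the same holds on $T_k(A)$. For large $k$, the function $d$ is thus positive on both sets. After shrinking the neighborhoods, it extends to a smooth positive function on the torus.

By (20), the graph of $T_k$ consists of critical points of $\Lambda_0=|q'-q|^2/(d(q)+d(q'))$. For scalar coefficients, the matrices $B,B'$ in (7) have rank one. Since $Bw=-2w$ and $B'w=2w$, we get $\det(I+B)=\det(I-B')=-1$. The mixed Hessian is therefore invertible.

**The variance.** Use the shortcut solver with $\nu=0$, taking for $M_0$ this graph and for $z_0$ its point above the center of $A$. Then $\mathcal E_{\Delta t}\ge cN$ by Lemma 8. By (13), there is a ball $A'$ such that
$$
z=(q+\Delta t\,\eta_1,\ T_kq+\Delta t\,\eta_2)\in\Omega
$$
for all $q\in A'$ and all $\eta=(\eta_1,\eta_2)$ in a fixed ball. For such points,
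$$
|g(q)-g(T_kq)|\le|g(q)-g(q+\Delta t\,\eta_1)|+|\delta g(z)|+|g(T_kq+\Delta t\,\eta_2)-g(T_kq)|.
$$

Square this inequality and integrate in $(q,\eta)$. By (8) and a change of variables, the first and third terms contribute at most $C\Delta t^2N(g)$. For each $z$, the possible values of $q$ have volume $O(\Delta t^m)$. The image of $\mathrm dq\,\mathrm d\eta$ therefore has density at most $C\Delta t^{-m}$. Since $j\ge c\Delta t^{-m}$ on $\Omega$, the middle term contributes at most $C\Delta t^2\mathcal E^\Omega(g)$. Hence
$$
\langle f,g\rangle^2=\Big(\int\gamma(q)\big(g(q)-g(Tq)\big)\,\mathrm dq\Big)^2\le C\Delta t^2\,\mathcal E_{\Delta t}(g).
$$
By (6), $G_{\Delta t}\le C\Delta t^2$, so the asymptotic variance $2G_{\Delta t}/h-\|f\|^2$ is bounded. Finally, $f\ne0$ implies $G>0$, and the claim for IMR follows from Theorem 3. ∎
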